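# Searching with a Weak Oracle: A Dichotomy and the Price of Coarse Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak comparison oracle reports which of two objects is closer to a hidden target, but may abstain when the two distances are within a factor $\alpha$. Existing guarantees for search with this oracle require the target distribution to be a doubling measure. We remove this requirement and determine in which metric spaces fast search is possible.

If a space is doubling and contains no arbitrarily long *star*, then every target distribution $\mu$ can be searched with $O(1+H(\mu))$ queries. This covers all finite-dimensional normed spaces. Every other space contains, for each $n$, an $n$-object database that requires $n/4$ queries.

Our main result concerns algorithms that know no distances, only which comparisons are decided by a factor of $\alpha$. We give one such algorithm that uses $O(\log^2 n)$ expected queries in every space where sublinear search is possible at all. We prove that this is optimal, already on the real line.

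## 1 Introduction

A user who cannot describe the object she wants can often say which of two candidates resembles it more. When neither is clearly better, she may decline to choose. Kazemi, Chen, Dasgupta and Karbasi (2018) modeled this behavior by a *weak oracle*. They sought algorithms whose number of queries is close to the entropy $H(\mu)$ of the target distribution, or *demand*.

Their algorithm Worcs-I knows all distances, and its cost depends on the doubling constant $c_\mu$ of the demand. Their algorithm Worcs-II-Weak knows only the triples that satisfy $\alpha d(z,x)\le d(z,y)$. We call this *coarse information*. It consists of the comparisons that a weak oracle is obliged to answer. The cost of Worcs-II-Weak depends on a strong doubling constant $c_{\rm strong}$.

These constants can be large on easy instances. For the uniform demand on $\{2^{-1},\dots,2^{-n}\}$ we have $c_\mu\ge n/2$. For the uniform demand on *any* $n$ objects we have $c_{\rm strong}\ge n/4$ (see Section 3). Two basic questions therefore remain. When is fast search with a weak oracle possible? How much is lost when only coarse information is available? The following example shows the difficulty.

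**Example 1.** Place objects $x_1,\dots,x_n$ at distances $100^{-1},\dots,100^{-n}$ from a hub, and let $\alpha=2$. If they lie on a common ray, the query $(x_i,x_{i+1})$ returns $x_{i+1}$ exactly when the target has index greater than $i$. Binary search applies. Suppose instead that each object has its own spoke, so that $d(x_i,x_j)=100^{-i}+100^{-j}$. The oracle may now return the larger index until the target itself is shown, and the cost is linear. The two databases have identical coarse information.

**Contributions.**

- We prove a dichotomy for all metric spaces. Either every database and demand can be searched with $O(1+H(\mu))$ queries, or linearly many queries are needed in the worst case. The dividing condition is geometric and does not depend on $\alpha$ (Theorem 1 and Corollary 1).
- We give an algorithm that uses only coarse information and has expected cost $O(\log^2 n)$ in every space of the first kind, for every demand. For constant success probability, $O(1+H(\mu)^2)$ queries suffice (Theorems 2 and 3).
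- We prove a matching $\Omega(\log^2 n)$ lower bound on the real line. Even success probability $1/2$ requires $\Omega((\log n/\log\log n)^2)$ queries. Both bounds hold when the oracle never abstains and all distances are known within a factor $1+\varepsilon$ (Theorem 4).

Section 2 reviews earlier work and Section 3 introduces the model and its parameters. Section 4 contains the algorithms and lower bounds. Section 5 concludes.

## 2 Related Work

Search with an oracle that always answers was studied under disorder assumptions by Goyal et al. (2008) and Tschopp et al. (2011). Karbasi et al. (2012, 2015) and Haghiri et al. (2017) assume bounded expansion. Chumbalov et al. (2020, 2024) consider parametric noise in Euclidean space. Oracles that may err on near-ties appear in Ajtai et al. (2016) and Addanki et al. (2021).

The closest work is Kazemi et al. (2018), from which we take the oracle, the notion of coarse information and the greedy rule. Their theorem on Worcs-I complements ours: it exploits a favorable demand, whereas we ask for bounds valid for all demands.

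When numerical distances to the query point are available, doubling dimension governs approximate nearest neighbor search (Krauthgamer and Lee, 2005). In that setting, dependence on the aspect ratio can be removed (Har-Peled and Mendel, 2006; Giliberti et al., 2026). Xu et al. (2024) build an index from an approximate metric. Their search evaluates true distances, and their bounds depend on the aspect ratio.

Several of our tools have precedents. Blind sets are analogous to the star number of Hanneke and Yang (2015). The sampling proof of Theorem 1 is in the spirit of Kane et al. (2017). Searching through growing random samples follows Clarkson (1999), and exchanging the target with a sample point follows Stone (1977). The counting of net scales is standard (Har-Peled and Mendel, 2006).

## 3 Definitions and Preliminaries

Fix a metric space $(X,d)$ and $\alpha>1$. A *database* is a set $\mathcal M\subseteq X$ of $n\ge2$ objects. The target $t$ is drawn from a known demand $\mu$ on $\mathcal M$, with entropy $H(\mu)=\sum_x\mu(x)\log_2(1/\mu(x))$.

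**Weak Comparison Oracle.** Write $x\prec_z y$ if $\alpha d(z,x)\le d(z,y)$. Coarse information means $\alpha$ and the relation $\prec$ on $\mathcal M$. A query *shows* an ordered pair $(x,y)$ of distinct objects of $\mathcal M$. The answers *admissible* for $z$ are

- $x$, if $d(z,x)\le d(z,y)$;
- $y$, if $d(z,y)<d(z,x)$;
- "?", if neither $x\prec_z y$ nor $y\prec_z x$.

The oracle returns any answer admissible for $t$, and may choose adversarially. If $x\prec_t y$, it must return $x$ in either order of the pair.

As in Karbasi et al. (2015), the search ends when the target is shown. The *cost* is the number of queries made by then.

A *knockout* processes a list while keeping a champion, initially the first entry. It queries the champion against each later entry $y$ and replaces it only if the answer is $y$. The champion's distance to $t$ never increases. Hence the winner $w$ satisfies

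$$y\not\prec_t w\quad\text{for every entry } y\ne w. \tag{1}$$

In particular, $t$ wins whenever it takes part. If the user does not announce the target, a final knockout among all objects shown recovers it, at most tripling the number of queries.

**Blind Sets and Stars.** A finite set $S$ is *blind* if every query $(x,y)$ in $S$ has an answer that is admissible for all $z\in S\setminus\{x,y\}$. Subsets of blind sets are blind. Let $s$ be the supremum of the sizes of blind subsets of $X$.

A *star* is a sequence of distinct points $x_1,\dots,x_m$ such that

$$d(x_i,x_k)<d(x_i,x_j)\qquad\text{whenever } j<k \text{ and } i\ne j .$$

Thus all members of a star rank the other members in the same order. The second database of Example 1 is a star. Let $\sigma\ge2$ be the supremum of the lengths of stars in $X$.

**Doubling Spaces.** Let $\kappa$ be the least number such that every finite subset of $X$, of diameter $\Delta$ say, splits into at most $\kappa$ parts of diameter at most $\Delta/(2\alpha)$. The space is doubling exactly when $\kappa<\infty$.

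**Lemma 1.**

1. *We have $\sigma\le s\le\kappa^3(\sigma+1)$.*
2. *If $s<\infty$, then $\kappa$ is bounded by a function of $s$ and $\alpha$. For $\alpha\ge3$ we have $\kappa\le s^5$.*
3. *In a $D$-dimensional normed space, $\sigma\le3^D$ and $\kappa\le(8\alpha+1)^D$.*

*Proof.* (1) A star is blind, since the later of the two objects is always a common answer.

Let $S$ be blind, with diameter $\Delta$ and $|S|>\kappa^3$. Split it into at most $\kappa^3$ parts of diameter at most $\eta=\Delta/(2\alpha)^3$. Let $S_1$ be the union of the parts with at least two points, so $|S_1|\ge|S|-\kappa^3$.

Suppose $x,y\in S_1$ have $d(x,y)\ge(\alpha+1)\eta$. On the query $(x,y)$, a second point in the part of $x$ admits only $x$, and a second point in the part of $y$ admits only $y$. This contradicts blindness, so $\operatorname{diam}S_1\le\Delta/(2\alpha)^2$. Some $x_1\in S$ is at distance at least $\Delta/2$ from a given point of $S_1$, and hence at least $\Delta/4$ from all of $S_1$. Therefore $y\prec_z x_1$ for all $y,z\in S_1$.

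If $|S|>m\kappa^3$, repeating this gives nonempty sets $S=S_0\supset\dots\supset S_m$ and points $x_j\in S_{j-1}\setminus S_j$. For $j<k$, any $z\in S_m$ has $x_k\prec_z x_j$. So the common answer to $(x_j,x_k)$ is $x_k$, and $x_1,\dots,x_m$ is a star. Thus $m\le\sigma$.

(2) In a set of diameter $\Delta$, take a maximal subset $N$ with all distances greater than $\Delta/(4\alpha)$. Assigning each point to its nearest point of $N$ gives parts of diameter at most $\Delta/(2\alpha)$. Color each pair of $N$ by $\lfloor\log_\alpha(\Delta/d(x,y))\rfloor$. The number of colors depends only on $\alpha$. A monochromatic set is blind, with common answer "?". Ramsey's theorem bounds $|N|$.

A maximal subset with all distances greater than $\Delta/\alpha$ is itself blind. It gives at most $s$ parts of diameter at most $2\Delta/\alpha$. For $\alpha\ge3$, five rounds suffice, since $(2/\alpha)^5\le1/(2\alpha)$.

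(3) Translate a star so that $x_m=0$, and put $u_i=x_i/\|x_i\|$ for $i<m$. For distinct $i,j<m$ with $\|x_i\|\ge\|x_j\|$,

$$\|x_i\|<\|x_i-x_j\|\le\|x_i\|-\|x_j\|+\|x_j\|\,\|u_i-u_j\|.$$

So $\|u_i-u_j\|>1$. The open balls of radius $1/2$ about $0$ and the $u_i$ are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $m\le3^D$. The same comparison gives $|N|\le(8\alpha+1)^D$ in part (2). ∎

**Strong Doubling.** The constant $c_{\rm strong}$ is the largest doubling constant of a restriction of $\mu$ to a subset. Let $\mu$ be uniform and let $x,y$ realize the diameter $\Delta$ of $\mathcal M$. Every object is at distance in $[\Delta/2,3\Delta/4]$ or $(3\Delta/4,\Delta]$ from $x$ or from $y$. One of these four bands holds at least $n/4$ objects. Restricting $\mu$ to that band and its center shows that $c_{\rm strong}\ge n/4$.

## 4 Main Results

We treat known distances first, then approximate distances, then coarse information. The lower bounds follow.

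### 4.1 Full Knowledge of the Distances

The *version space* $\mathcal V$ consists of the objects that have not been shown and for which all answers so far were admissible. The algorithm Greedy asks the query that minimizes the next value of $\mu(\mathcal V)$ under the worst answer.

**Theorem 1.** *Greedy finds every target $t$ within $1+8(s+1)^2\ln(1/\mu(t))$ queries. Conversely, for every integer $2\le n\le s$, some $n$-object database with uniform demand forces expected cost at least $n/4$ on every algorithm.*

*Proof.* Put $k=2(s+1)$ and $\varepsilon=1/(2k^2)$. Let $\nu$ be $\mu$ conditioned on $\mathcal V$. We claim that some query removes $\nu$-mass at least $\varepsilon$ under every answer.

Otherwise each query $(x,y)$ has an answer $b(x,y)$ that removes less than $\varepsilon$. Shown objects are removed, so every object has mass less than $\varepsilon$. Draw $z_1,\dots,z_k$ independently from $\nu$. A *defect* is either a pair of indices with $z_i=z_j$, or a triple of distinct indices such that $z_i\neq z_j$ and $b(z_i,z_j)$ is inadmissible for $z_l$.

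The expected number of defects is at most $k^3\varepsilon=k/2$. Take a sample with at most $k/2$ defects and delete one index from each. At least $s+1$ distinct points remain, and they form a blind set. This contradiction proves the claim. After $i$ queries that do not show $t$, we thus have $\mu(t)\le\mu(\mathcal V)\le e^{-\varepsilon i}$.

For the converse, use a blind database and let the oracle give the common answers until $t$ is shown. The queries up to that moment do not depend on $t$. So $\Pr[\text{cost}\le T]\le2T/n$, and the expected cost is at least $n/4$. ∎

### 4.2 Partial Knowledge of the Distances

**Definition 1.** Let $a\ge10$. An *$a$-map* is a metric on $\mathcal M$, written $|xy|$, such that $a|zx|\le|zy|$ implies $x\prec_z y$. Its *width* $\Lambda$ is the largest size of a subset whose aspect ratio in the map (largest distance over smallest) is at most $a^7$.

For instance, any metric between $d$ and $\beta d$ is an $a$-map with $a=\max(10,\alpha\beta)$. Write $|x,Q|=\min_{q\in Q}|xq|$. Define the points of $P$ that are *isolated as seen from $c$* by

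$$I(c,P)=\{y\in P\setminus\{c\}:\ |cy|\le a^2\,|y,P\setminus\{y\}|\,\}.$$

Our algorithm passes through growing random samples. It keeps a center $c$, meant to be close to the target, and a radius $\rho$ within which the target is excluded. At each level it examines $h$ points just beyond $\rho$, first to improve $c$ and then to raise $\rho$. It cannot tell whether it has looked far enough, so it doubles $h$ after each unsuccessful pass.

> **Algorithm 1: Probe**
>
> **Input:** an $a$-map, an integer $m\ge1$, and a demand $\mu$ whose positive masses are at least $2^{-m}$.
>
> Fix $o\in\mathcal M$ and show it in one query. Draw independent uniform $U_x\in(0,1]$ for $x\in\mathcal M$. Set $S_0=\{o\}$ and $S_j=\{o\}\cup\{x:U_x\le2^j\mu(x)\}$ for $j\ge1$.
>
> For $h=1,2,4,\dots$, start from $(c,\rho)=(o,0)$. For $j=1,\dots,m$, do the following with $Q=S_{j-1}$ and $P=S_j$.
>
> 1. Call $x\ne c$ *fresh* if $|cx|\le a^2|x,Q|$. Go through the $x\in P$ with $|cx|>\rho$ in order of increasing $|cx|$. *Keep* $x$ if it is fresh, or if $|xy|>|cx|/a^2$ for every previously kept $y$.
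> 2. Run a knockout on $c$ and the first $h$ kept points. Let $c'$ be the winner.
> 3. Set $\rho'=\rho$ if $c'=c$. Set $\rho'=0$ if $c'$ is fresh. Otherwise set $\rho'=|cc'|/a^3$.
> 4. Let $Y$ be the $h$ points nearest to $c'$ in $\{y\in I(c',P):|c'y|>\rho'\}$. Write $x\ll y$ if $4a|c'x|\le|c'y|$. Query $(y,x)$ for each *cover pair*, that is, each $x\ll y$ in $Y$ with no $z\in Y$ such that $x\ll z\ll y$. The pair *fails* if the answer is not $x$.
> 5. Set $c=c'$. Set $\rho$ to the maximum of $\rho'$ and the values $|c'x|$ over failing pairs.
>
> If a list has fewer than $h$ points, use all of them.

**Theorem 2.** *The expected cost of Probe is $O(\sigma\Lambda^3m^2)$, with an absolute implied constant.*

*Proof.* There are three parts. (a) A level succeeds whenever $h$ is large compared with a quantity called the load. (b) If many targets had large loads, they would contain a long star. (c) Hence the expected load is bounded at each level.

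**(a) One level.** Let $t\notin Q$. A state $(c,\rho)$ is *valid* for $(t,Q)$ if:

- **(V1)** $c\in Q$ and $|tc|\le2a|t,Q|$;
- **(V2)** $0\le\rho\le|tc|/2$;
- **(V3)** $d(t,x)<d(t,y)$ for all $x,y\in I(c,Q)$ with $\rho<|cx|$ and $4a|cx|\le|cy|\le|ct|$.

For $P\supseteq Q$, the *window* of the state is

$$W=\{y\in P\setminus\{t\}:\ \rho/2<|cy|\le2a|ct|\}.$$

For $i\in\mathbb Z$, *shell $i$* is the set of $y$ with $a^i\le|cy|<a^{i+1}$. Let $g'$ be the number of shells that meet $W$. Let $g''$ be the number of $y\in W$ with $|cy|\le a^3|y,Q|$. The *load* is $g=g'+g''$.

**Lemma 2.** *Suppose a level starts in a state valid for $(t,Q)$, and $h\ge\Lambda(g+1)$. If $t\in P$, the level shows $t$. Otherwise it ends in a state valid for $(t,P)$.*

*Proof.* Put $r=|tc|$. The kept points $x\ne t$ with $|cx|\le2r$ lie in $W$. At most $g''$ of them are fresh. The others in any one shell have aspect ratio at most $2a^3$. So there are at most $g''+\Lambda g'<h$ such points, and every kept point within $2r$ of $c$ enters the knockout.

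If $t\in P$, then $t$ is fresh by (V1) and lies beyond $\rho$ by (V2), so it is shown. Assume from now on that $t\notin P$. Put $r'=|tc'|$ and $\theta=|cc'|$. By (1), $r'\le a|ty|$ for every entry $y$ of the knockout. In particular $r'\le ar$.

*Condition (V1).* Let $x\in P$ be nearest to $t$ in the map. If $|tx|\ge r/2$, then $r'\le2a|tx|$. Otherwise $\rho<|cx|<2r$. If $x$ is kept, then $r'\le a|tx|$. If it is not kept, put $\eta=|cx|/a^2\le2r/a^2$. Then $|x,Q|<\eta$, and some entry $y$ has $|xy|\le\eta$. Since $a\ge10$,

$$|tx|\ge|t,Q|-\eta\ge r/(2a)-\eta\ge\eta .$$

Hence $|ty|\le2|tx|$, and again $r'\le2a|tx|$.

*Condition (V2).* The bound $\rho'\le r'/2$ is clear in the first two cases of Step 3. In the third case $|c',Q|<\theta/a^2$, so

$$\theta\le r+r'\le2a(r'+\theta/a^2)+r'.$$

This gives $\theta\le3ar'$, and so $\rho'\le r'/2$. If a pair $x\ll y$ fails, then $a|tx|>|ty|$. Therefore $a(r'+|c'x|)>4a|c'x|-r'$, which gives $|c'x|<r'/2$.

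*Condition (V3).* Let $Y^*=\{y\in I(c',P):\rho'<|c'y|\le r'\}$. Note that $\rho<\theta\le(a+1)r$ if $c'\ne c$. We count $Y^*$ in three ranges.

- Suppose $|c'y|\le\theta/a^3$. By Step 3, $c'$ is fresh. Then $y\in W$ and $|y,Q|\ge\theta/a^2-\theta/a^3\ge|cy|/a^3$. There are at most $g''$ such points.
- The points with $\theta/a^3<|c'y|\le2\theta$ have aspect ratio at most $4a^5$, by isolation. There are at most $\Lambda$ of them.
- Suppose $|c'y|>2\theta$. Then $\rho<|cy|\le\frac32|c'y|\le\frac32ar$, so $y\in W$. By isolation, such points in one shell around $c$ have aspect ratio at most $3a^3$. There are at most $\Lambda g'$ of them.

Thus $|Y^*|\le h$, and so $Y^*\subseteq Y$. Take $x\ll y$ in $Y^*$ with $|c'x|$ greater than the new radius. A chain of cover pairs leads from $x$ to $y$, and by Step 5 none of them failed. Each of these queries returned its second argument, which certifies a strict inequality of true distances. Transitivity gives $d(t,x)<d(t,y)$. ∎

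**(b) The total load.**

**Lemma 3.** *Let $F\subseteq Q\subseteq P\subseteq\mathcal M$. For each $t\in F$, choose a state $(c_t,\rho_t)$ valid for $(t,Q\setminus\{t\})$. The loads of these states, computed from $Q\setminus\{t\}$ and $P$, sum to at most $50\sigma\Lambda|P|$.*

*Proof.* Put $r_t=|tc_t|$. By (V1), every other point of $Q$ is at map distance at least $r_t/(2a)$ from $t$. For $p\in P$ and $u>0$, say that $t$ *sees* $(p,u)$ if

$$|c_tp|\le u\qquad\text{and}\qquad\rho_t\le u\le a^5r_t .$$

We claim that at most $7\sigma\Lambda$ targets see any given pair.

Group these targets by the index $l=\lfloor\log_a(r_t/u)\rfloor\ge-5$. The members of group $l$ are at least $a^{l-1}u/2$ apart and lie within $2a^{l+5}u$ of $p$. Their aspect ratio is at most $8a^6\le a^7$, so a group has at most $\Lambda$ members.

Choose one target from each nonempty group with $l\ge2$ in a fixed residue class modulo $3$. List them as $t_1,t_2,\dots$ with decreasing radii $r_1,r_2,\dots$. Then $r_{j+1}\le r_j/a^2$ and $r_j\ge a^2u$. Their centers are within $2u$ of each other, so for all $i,j$,

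$$0.98\,r_j\le|c_{t_i}t_j|\le1.02\,r_j. \tag{2}$$

We check that the list is a star. Let $j<k$ and $i\ne j$.

- Suppose $i<j$, and put $c=c_{t_i}$. By (2) and (V1), both $t_j$ and $t_k$ belong to $I(c,Q\setminus\{t_i\})$. Also $\rho_{t_i}\le u<|ct_k|$ and $4a|ct_k|\le|ct_j|\le r_i$. So (V3) gives $d(t_i,t_k)<d(t_i,t_j)$.
- Suppose $i>j$. By (2), $|t_it_k|\le2.02\,r_j/a^2$ and $|t_it_j|\ge0.97\,r_j$. Hence $t_k\prec_{t_i}t_j$, and the same inequality follows.

The list therefore has length at most $\sigma$. There are at most $3\sigma+7\le7\sigma$ nonempty groups, which proves the claim.

*The terms $g''$.* Suppose $y\in P$ is counted in $g''$ for $t$. Then $y\notin Q$. For all but at most one $t$ we have $|y,Q\setminus\{t\}|=|y,Q|$. For each such $t$, the number $u=2a^3|y,Q|$ satisfies

$$\rho_t<2|c_ty|\le u\le2a^3|c_ty|\le4a^4r_t .$$

So $t$ sees $(y,u)$, and $u$ depends only on $y$. The terms $g''$ sum to at most $(1+7\sigma\Lambda)|P|$.

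*The terms $g'$.* Choose nested sets $N_i\supseteq N_{i+1}$, where $N_i$ is a maximal subset of $P$ with all map distances at least $a^i$. Call $(p,i)$ *active* if $p\in N_{i-1}$ has a *partner* $q\in N_{i-1}\setminus\{p\}$ with $|pq|<a^{i+2}/2$.

Fix $i$. The active points in $N_{i+2}$ have distinct partners, all outside $N_{i+2}$. So at most $2|N_{i-1}\setminus N_{i+2}|$ points are active at $i$. Summing over $i$ gives at most $6|P|$ active pairs.

Suppose the window of $t$ contains a point $y$ of shell $i$. Choose $p,q\in N_{i-1}$ within $a^{i-1}$ of $c_t$ and $y$ respectively. Then $q$ is a partner of $p$, so $(p,i)$ is active. Moreover,

$$\rho_t<2|c_ty|<2a^{i+1}\le2a|c_ty|\le4a^2r_t,$$

so $t$ sees $(p,2a^{i+1})$. The terms $g'$ sum to at most $42\sigma\Lambda|P|$. Adding the two bounds proves the lemma. ∎

**(c) The expected cost.** Let $t\ne o$ have positive mass. Define $g_j(t)$ as the largest load, computed from $S_{j-1}\setminus\{t\}$ and $S_j$, of a state valid for $(t,S_{j-1}\setminus\{t\})$. Set $g_j(t)=0$ if there is no such state or if $2^{j-1}\mu(t)>1$. In the latter case $t\in S_{j-1}$ with certainty.

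The variable $g_j(t)$ depends neither on $U_t$ nor on the choices of the oracle. For $j\ge2$, independence and Lemma 3 give

$$\sum_{t\ne o}\mu(t)\,\mathbb E g_j(t)=2^{1-j}\,\mathbb E\!\!\sum_{t\in S_{j-1}\setminus\{o\}}\!\!g_j(t)\le2^{1-j}\cdot50\sigma\Lambda(2^j+1)\le125\sigma\Lambda. \tag{3}$$

The final bound also holds for $j=1$, because $g_1(t)\le2|S_1|$ and $\mathbb E|S_1|\le3$.

The state $(o,0)$ is valid for $(t,S_0)$, and $t\in S_m$. By Lemma 2 and induction, every pass with $h\ge\Lambda(1+\sum_jg_j(t))$ shows $t$.

It remains to count queries. In Step 4, the points $x$ that form a cover pair $x\ll y$ with a fixed $y$ are mutually incomparable. Their distances to $c'$ are thus within a factor $4a$. By isolation their aspect ratio is at most $8a^3$, so there are at most $\Lambda$ of them. A level therefore uses at most $(1+\Lambda)h$ queries. Summing over passes, the cost is at most

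$$1+4\Lambda(1+\Lambda)\,m\Big(1+\sum_{j=1}^m g_j(t)\Big).$$

Taking expectations and using (3) proves the theorem. ∎

### 4.3 Algorithm with Coarse Information

We now build a map from the relation $\prec$ alone. Put

$$a=\max(\alpha,10),\qquad\gamma=\lfloor7\log_\alpha a\rfloor+1,\qquad K=\sigma\kappa^{3\gamma}.$$

By Lemma 1, $K$ is finite whenever $s$ is. For $\alpha\ge3$ it is bounded by a fixed polynomial in $s$, and by $\alpha^{O(D)}$ in a $D$-dimensional normed space.

**Theorem 3.** *Given only coarse information and an arbitrary demand $\mu$, the target can be found*

1. *with expected cost $O(K\log^2n)$;*
2. *for any $\delta\in(0,1)$, with cost $O(K(1+H(\mu))^2/\delta^3)$ with probability at least $1-\delta$.*

*The algorithms do not need to know $s$, $\sigma$ or $\kappa$.*

*Proof.* Solve a linear program with a variable $|xy|\ge1$ for each unordered pair of distinct objects. Impose the triangle inequalities and, for distinct $x,y,z$,

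$$\alpha|zx|\le|zy|\ \text{ if } x\prec_z y,\qquad\alpha|zx|\ge|zy|+1\ \text{ otherwise}.$$

A large multiple of $d$ is feasible, and every solution is an $a$-map.

We show that its width is at most $\kappa^\gamma$. Let $|Y_0|>\kappa^\gamma$. Repeatedly split in the true metric and keep the largest part. This gives $Y_0\supseteq\dots\supseteq Y_\gamma$ with $|Y_\gamma|\ge2$ and $\operatorname{diam}Y_{i+1}\le\operatorname{diam}Y_i/(2\alpha)$. Fix $z\in Y_\gamma$, and let $y_i\in Y_i$ be farthest from $z$. Then

$$d(z,y_i)\ge\tfrac12\operatorname{diam}Y_i\ge\alpha\,d(z,y_{i+1}).$$

The program preserves these inequalities. So $Y_0$ has aspect ratio at least $\alpha^\gamma>a^7$ in the map, as required.

For (1), run Probe on the average $\nu$ of $\mu$ and the uniform distribution, with $m=\lceil\log_22n\rceil$. Since $\mu\le2\nu$, Theorem 2 gives the bound.

For (2), take $m=\lceil2(1+H(\mu))/\delta\rceil$. By Markov's inequality, the objects of mass below $2^{-m}$ have total mass at most $\delta/2$. Run Probe on $\mu$ conditioned on the remaining objects, and apply Markov's inequality to its cost. ∎

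**Corollary 1.** *For every metric space $X$ and every $\alpha>1$, the following are equivalent. All bounds are uniform over the databases in $X$.*

1. *$X$ is doubling and its stars have bounded length.*
2. *With known distances, every demand can be searched at expected cost $O(1+H(\mu))$.*
3. *With coarse information, every demand can be searched at expected cost $O(\log^2n)$.*
4. *With known distances, the uniform demand can be searched at expected cost $o(n)$.*

*Proof.* By Lemma 1, condition (1) is equivalent to $s<\infty$. It implies (2) and (3) by Theorems 1 and 3. Each of these implies (4). Finally, (4) implies $s<\infty$ by the converse in Theorem 1. ∎

### 4.4 Lower Bounds on the Real Line

On the line, known distances allow cost $O(\log n)$ by Theorem 1. The next theorem shows that the additional logarithm in Theorem 3 is necessary.

**Theorem 4.** *Fix $\alpha>1$ and $\varepsilon>0$. Consider $n$-object databases in $\mathbb R$ with uniform demand and an oracle that never abstains. Let a randomized algorithm be given coarse information and all distances within a factor $1+\varepsilon$.*

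1. *For every large $n$, its expected cost on some database is $\Omega(\log^2n)$.*
2. *For infinitely many $n$, there is a database on which it needs $\Omega((\log n/\log\log n)^2)$ queries to succeed with probability $1/2$.*

*Proof.* We construct a family of databases with the same side information, and then put two distributions on it.

The objects are the words of length $L$ over $\{1,\dots,b\}$, viewed as leaves of a tree. Each internal node $v$, of depth $|v|$, has a *pattern* $A_v\in\{0,1\}^b$. The root has sign $+1$ and position $0$. Define the signs and positions of the other nodes by

$$\operatorname{sg}(vi)=(2A_v(i)-1)\operatorname{sg}(v),\qquad\phi(vi)=\phi(v)+\operatorname{sg}(vi)\,R^{-b|v|-i}.$$

If a leaf $x$ lies below $vi$ and a leaf $y$ lies below $vj$, with $i<j$, then summing geometric series gives

$$\phi(x)-\phi(y)=\operatorname{sg}(vi)\,R^{-b|v|-i}(1+\eta),\qquad|\eta|\le\frac2{R-1}. \tag{4}$$

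Take $R$ large in terms of $\alpha$ and $\varepsilon$. Then $\prec$ does not depend on the patterns, and the metric of the all-ones patterns is within a factor $1+\varepsilon$ of every other. We give this fixed information to the algorithm.

For a target $t$, label the edge from $v$ to $vi$ by a bit $\omega_v(i)$. If $t$ is not below $v$, set $\omega_v=A_v$. If $t$ is below $vk$, set

$$\omega_v(i)=1\iff i\ge k\ \text{ and }\ A_v(i)=A_v(k).$$

The target is reached from the root by always taking the first edge labeled $1$.

**Lemma 4.** *For $x,y$ as in (4), $x$ is closer to $t$ if the path from the root to $vi$ has an even number of zero labels. Otherwise $y$ is closer.*

*Proof.* Suppose $t$ is below $vk$, so all labels above $v$ are $1$. By (4), $y$ is closer if $k>i$, and $x$ is closer if $k=i$. If $k<i$, then $t$ lies in direction $\operatorname{sg}(vk)$ from both objects. In that case $x$ is closer exactly when $\operatorname{sg}(vi)=\operatorname{sg}(vk)$. In all three cases, $x$ is closer exactly when $\omega_v(i)=1$.

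Otherwise, the path to $v$ leaves the path to $t$ at a node $w$. Say that it takes the edge to $wl$, while $t$ is below $wk$. By (4), $t$ lies in the same direction $\tau$ from $x$ and from $y$. Here $\tau=\operatorname{sg}(wk)$ if $k<l$, and $\tau=-\operatorname{sg}(wl)$ if $l<k$. So $\operatorname{sg}(wl)=\tau$ exactly when $\omega_w(l)=1$. Below $wl$, each zero label reverses the sign. Since $x$ is closer exactly when $\operatorname{sg}(vi)=\tau$, the lemma follows. ∎

We draw the patterns independently of the uniform target. By averaging, it suffices to consider deterministic algorithms. For any labeling $\omega$, the *run on $\omega$* is the sequence of the first $T$ queries under the rule of Lemma 4, continued even if the target appears. Each answer depends only on the labels above the two objects shown.

**Part (1).** Take $L=1$, $b=n$ and $m=\lfloor\log_4(n/4)\rfloor$. Build the single pattern from right to left in stages, starting with $p=n$. In each stage:

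- draw $\ell\in\{1,\dots,4^m-1\}$ with probability $\ell^{-2}/Z$, where $Z$ normalizes;
- write zeros on $(p-\ell,p]$ and ones on $(p-2\ell,p-\ell]$;
- replace $p$ by $p-2\ell$.

Continue while $p>n/2$, and then fill the rest with zeros. Since $\mathbb E\ell\le2m/Z$, Wald's identity shows that the expected number of stages is at least $nZ/(8m)$.

Fix $T\le2^{m-2}$ and condition on the history before a stage. Let $\omega^0$ be the pattern written so far, with zeros on $[1,p]$. Let $B$ be the set of offsets $p-x$ of the objects $x$ shown in the run on $\omega^0$. Then $|B|\le2T$.

Suppose this stage draws $\ell$ and the target is $p-\ell'$, where $\ell\le\ell'<2\ell$. The true labeling differs from $\omega^0$ only at the offsets in $[\ell,\ell']$. If this interval misses $B$, the two runs coincide and the target is not shown.

For $m\le j<2m$, put $q_j=|B\cap[2^j,2^{j+1})|\le2^{j-1}$. The other integers of $[2^j,2^{j+1})$ form at most $q_j+1$ intervals, of total length at least $2^{j-1}$. By Cauchy–Schwarz, these contain at least $4^j/(8(q_j+1))$ subintervals $[\ell,\ell']$. Each has $\ell'<2\ell$, and its left endpoint is drawn with probability at least $4^{-j-1}/Z$. So the expected number of missed targets created in this stage is at least

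$$\frac1{32Z}\sum_{j=m}^{2m-1}\frac1{q_j+1}\ge\frac{m^2}{32Z(2T+m)}.$$

Summing over stages and dividing by $n$ gives

$$\Pr[\text{cost}>T]\ge\frac m{256(2T+m)}.$$

The sum of these bounds over $0\le T\le2^{m-2}$ is $\Omega(m^2)=\Omega(\log^2n)$.

**Part (2).** Let $b\ge4$ be even, $L=8b$ and $n=b^L$. Describe a bit string by the positions where it *changes* value, with an initial value $0$ at position $0$. Let $\pi$ be the law under which position $i$ is a change with probability $1/(b-i+1)$, independently. These are the indicators of the classical Feller coupling.

Under $\pi$, the first change is uniform on $\{1,\dots,b\}$. Given that it equals $k$, the changes after $k$ keep their original law.

Draw the patterns independently from $\pi$. If the target is below $vk$, the changes of $\omega_v$ are $k$ together with the changes of $A_v$ after $k$. It follows that the strings $\omega_v$ are also independent with law $\pi$.

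Let $E_j$ be the event that, at depth $j$ on the target's path, the first two changes are $k$ and $k+1$ for some $k<b/2$. The $L$ events $E_j$ are independent, and each has probability at least $(b/2-1)/b^2\ge1/(4b)$. So the probability that none occurs is at most $e^{-2}$.

Take a labeling $\omega'\in E_j$ whose run shows the target, and let $v$ be its path node at depth $j$. Obtain $\omega$ by switching the label of the edge to $vk$ from $1$ to $0$. This deletes the changes $k$ and $k+1$, so

$$\Pr[\omega']=\frac{\Pr[\omega]}{(b-k)(b-k-1)}\le\frac4{b^2}\Pr[\omega].$$

The two runs agree up to and including the first query that shows an object below $vk$. The run on $\omega'$ has such a query, so the run on $\omega$ has one too. The path to that object leaves the target path of $\omega$ precisely along the edge to $vk$. Thus $\omega$ and this object determine $(\omega',j)$.

Each $\omega$ therefore arises from at most $2T$ pairs $(\omega',j)$, and

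$$\Pr[\text{cost}\le T]\le e^{-2}+\frac{8T}{b^2}.$$

This is less than $1/2$ for $T\le b^2/24$. Finally, $b=\Theta(\log n/\log\log n)$. ∎

**The stopping rule.** Suppose the user never announces the target, and the algorithm must name it with certainty. With known distances, $O(s^2\log n)$ queries still suffice: run Greedy with uniform weights until $\mathcal V$ is empty, then hold a knockout among the objects shown. With coarse information, $\Omega(n)$ queries are needed on the line. Indeed, take $L=1$ above. If some object $k<t$ was never shown, setting $\omega(k)=1$ gives a database with target $k$ and the same answers. So Theorem 3 needs either recognition of the target or a positive error probability.

Table 1 collects the upper bounds.

**Table 1: Comparison of guarantees for fixed $\alpha$.**

| Algorithm | Information | Assumption | Expected cost |
|---|---|---|---|
| Worcs-I | Distances | Doubling demand | $\mathrm{poly}(c_\mu)(1+H(\mu))$ |
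| Worcs-II-Weak | Coarse | Strongly doubling demand | $\mathrm{poly}(c_{\rm strong})(1+H(\mu))$ |
| Greedy (Theorem 1) | Distances | $s<\infty$, any demand | $O(s^2(1+H(\mu)))$ |
| Probe (Theorem 3) | Coarse | $s<\infty$, any demand | $O(K\log^2n)$ |

## 5 Conclusion

Failure of doubling and long stars are the only obstacles to searching all databases of a metric space with a weak oracle. In their absence, known distances give cost proportional to the entropy. Coarse information gives cost $O(\log^2n)$, and this is optimal already in one dimension.

Three questions remain. The polynomial dependence of $K$ on $s$ has high degree, and we have not optimized it. At constant success probability, our upper and lower bounds differ by a factor of $(\log\log n)^2$. Finally, our characterization concerns the hardest databases in a space, and the optimal cost of an individual database under coarse information is still open.

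## References

- R. Addanki, S. Galhotra and B. Saha. How to design robust algorithms using noisy comparison oracle. *PVLDB*, 2021.
- M. Ajtai, V. Feldman, A. Hassidim and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2016.
- D. Chumbalov, L. Maystre and M. Grossglauser. Scalable and efficient comparison-based search without features. *ICML*, 2020.
- D. Chumbalov, L. Klein, L. Maystre and M. Grossglauser. Fast interactive search under a scale-free comparison oracle. *UAI*, 2024.
- K. L. Clarkson. Nearest neighbor queries in metric spaces. *Discrete & Computational Geometry*, 1999.
- J. Giliberti, S. Har-Peled, J. Sauer and A. Vakilian. Graph-based nearest-neighbor search without the spread. arXiv:2602.06633, 2026.
- N. Goyal, Y. Lifshits and H. Schütze. Disorder inequality: A combinatorial approach to nearest neighbor search. *WSDM*, 2008.
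- S. Haghiri, D. Ghoshdastidar and U. von Luxburg. Comparison-based nearest neighbor search. *AISTATS*, 2017.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- S. Har-Peled and M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM Journal on Computing*, 2006.
- D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.
- A. Karbasi, S. Ioannidis and L. Massoulié. Comparison-based learning with rank nets. *ICML*, 2012.
- A. Karbasi, S. Ioannidis and L. Massoulié. From small-world networks to comparison-based search. *IEEE Transactions on Information Theory*, 2015.
- E. Kazemi, L. Chen, S. Dasgupta and A. Karbasi. Comparison based learning from weak oracles. *AISTATS*, 2018. arXiv:1802.06942.
- R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. *Theoretical Computer Science*, 2005.
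- C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 1977.
- D. Tschopp, S. Diggavi, P. Delgosha and S. Mohajer. Randomized algorithms for comparison-based search. *NIPS*, 2011.
- H. Xu, S. Silwal and P. Indyk. A bi-metric framework for fast similarity search. arXiv:2406.02891, 2024.
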